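\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hm}{\mathcal{H}^m}
\newcommand{\Esp}[1]{\mathbb{E}\left(#1\right)}
\newcommand{\mesh}{\overline{\Delta}_{\tau_d}}
\newcommand{\Disc}[1]{\mathbf{#1}^{\tau_d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\Md}{\mathbf{M}_d}
\newcommand{\Qd}{\mathbf{Q}_d}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}
\renewcommand{\theassump}{H\arabic{assump}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Consistency of Functional Learning Methods Based on Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

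\begin{abstract}
Curves such as spectra are often differentiated before they are passed to a learning algorithm, even though they are known only on a finite grid. Rossi and Villa-Vialaneix (2011) proved that, with a suitable smoothing spline preprocessing, any consistent multivariate method asymptotically attains the Bayes risk of the underlying functional problem. This paper gives an elementary proof of their theorem. It rests on one observation: a fine enough grid tells disjoint compact sets of curves apart. A rule with finitely many values can therefore be copied exactly from the sampled data, outside an event of small probability. The argument is the same for classification and for regression, and it approximates neither the curves nor a conditional expectation. It also needs fewer assumptions. The smoothing parameters are arbitrary, and the only condition on the grids is that their mesh tends to zero, which is necessary.
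\end{abstract}

\end{frontmatter}

\section{Introduction}

In spectrometry, in handwriting recognition and in many other fields, each observation is a curve recorded at finitely many points. The shape of such a curve is often a better predictor than its level. It is thus usual in Functional Data Analysis to estimate a derivative first and to train a classifier or a regression function on the result \citep{ferraty_vieu}.

Two things could go wrong with this practice: differentiation is not injective, and a grid ignores what happens between its points. \citet{mas_pumo} analysed the use of derivatives in a linear model, and \citet{villa_rossi} obtained a consistency result for Support Vector Machines based on spline interpolation. The general answer is Theorem~3 of \citet{rossi_vv}. They multiply the sampled curve by a matrix which acts as the differentiation of a smoothing spline, up to boundary terms, and they show that any consistent multivariate method applied to the output is consistent for the functional problem. Their proof uses the spline representation of \citet{kimeldorf_wahba} and the error bound of \citet{ragozin}, and then splits into two cases. For binary responses and under a moment condition on the curve, it applies a theorem of \citet{farago_gyorfi}. For nested grids, it uses martingale convergence, in the manner of \citet{biau_etal}.

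The effect of sampling has also been studied outside this setting. \citet[Lemmas~3--5]{kchia_protter}, following \citet{coquet_etal}, prove that the $\sigma$-fields generated by a discretized process converge. \citet{domanovitz_khina} establish the continuity of the minimal quadratic risk for random vectors under degraded observations. \citet[Theorem~5.2 and Section~5.3]{shikhman} proves that conditional expectations converge under non-nested reconstructions of a random function. Nestedness can be removed with such tools, so we do not claim the convergence of the Bayes risk along non-nested grids as a new fact. Our contribution is a more direct proof.

Instead of showing that something computed from the samples is \emph{close} to the curve, we take a nearly optimal rule with finitely many values and \emph{copy} it. Each decision region is shrunk to a compact set of almost the same mass. Curves from two different compact sets cannot agree on a fine grid, so on these sets the decision can be read from the samples. The two ingredients have precedents. Shrinking decision regions to compact sets is the first step of the usual proof of Lusin's theorem, and \citet{steinwart01,steinwart02} uses it to prove the consistency of Support Vector Machines. \citet{sandberg} classifies signals from disjoint compact sets by means of finitely many linear measurements. We have not found them combined to prove the present theorem.

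Section~\ref{notations} describes the problem. Section~\ref{splines} defines the spline preprocessing and Section~\ref{approx} deals with sampling. The consistency theorem is stated in Section~\ref{general}, where it is compared with earlier results. All proofs are gathered in Section~\ref{proofs}.

\section{Setup and notations}\label{notations}

\subsection{Consistent classifiers and regression functions}

Let $X$ be a random curve in a space $\mathcal{X}$ and let $Y$ be a response with values in $\mathcal{Y}$. Two problems are treated together:
\begin{enumerate}
\item \emph{binary classification}: $\mathcal{Y}=\{-1,1\}$ and $\ell(a,y)=\mathbf{1}_{\{a\neq y\}}$;
\item \emph{regression}: $\mathcal{Y}=\R$ and $\ell(a,y)=(a-y)^2$.
\end{enumerate}
A \emph{rule} is a Borel function with values in $\mathcal{Y}$. In both problems, the Bayes risk is
\[
L^*=\inf_{\phi:\mathcal{X}\to\mathcal{Y}}\Esp{\ell(\phi(X),Y)}.
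\]

For each $d\geq 1$, a deterministic grid $\tau_d$ is given. It consists of $p=|\tau_d|$ points $t_1<\dots<t_p$ of $[0,1]$, and we write $\Disc{x}=(x(t_1),\dots,x(t_p))^T$ for the samples of a curve $x$. The learning set is $(\Disc{X}_i,Y_i)_{1\leq i\leq n}$, where the $(X_i,Y_i)$ are independent copies of $(X,Y)$. If $\phi_{n,\tau_d}$ is a rule built from this set, its risk $L(\phi_{n,\tau_d})$ is the mean of $\ell(\phi_{n,\tau_d}(\Disc{X}),Y)$, the learning set being held fixed. The aim is to show that $\Esp{L(\phi_{n,\tau_d})}$ tends to $L^*$ when first $n$ and then $d$ tend to infinity.

\subsection{Smoothness assumption}

Throughout, $\mathcal{X}$ is the Sobolev space $\Hm$ of functions on $[0,1]$ whose weak derivatives up to order $m\geq1$ are square integrable, with its usual norm and its Borel sets.\footnote{The uniform norm and the $L^2$ norm induce the same Borel sets on $\Hm$ \citep[Theorem~15.1]{kechris}, so $L^*$ does not depend on this convention. The proofs do not use this fact.} It is a separable Hilbert space, its elements are continuous, and convergence in $\Hm$ implies uniform convergence.

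Let $(\lambda_d)_{d\geq1}$ be any deterministic sequence of positive numbers. The smoothing spline of $\bu\in\R^p$ is the minimizer over $h\in\Hm$ of
\begin{equation}\label{eq:spline}
\frac1p\sum_{l=1}^p\bigl(u_l-h(t_l)\bigr)^2+\lambda_d\int_0^1h^{(m)}(t)^2\,dt .
\end{equation}
The proof has three steps:
\begin{enumerate}
\item the preprocessing derived from \eqref{eq:spline} is invertible (Lemma~\ref{lem:spline});
\item fine grids separate disjoint compact sets (Lemma~\ref{lem:separation});
\item a nearly optimal rule can thus be copied from the preprocessed data (Proposition~\ref{prop:risk}).
\end{enumerate}

\section{Smoothing splines and differentiation operators}\label{splines}

\subsection{No information loss}

We need a single property of smoothing splines. It is classical, and it does not require a formula for the spline.

\begin{lemma}\label{lem:spline}
If $p\geq m$, then for every $\bu\in\R^p$ the criterion \eqref{eq:spline} has a unique minimizer $\Sd\bu$. The map $\Sd:\R^p\to\Hm$ is linear and injective.
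\end{lemma}

\subsection{Differentiation operator}

Following \citet{rossi_vv}, fix linear boundary conditions $B=(B^1,\dots,B^m):\Hm\to\R^m$ such that $Bq\neq0$ for every nonzero polynomial $q$ of degree less than $m$. Then
\[
\langle g,h\rangle_B=\int_0^1g^{(m)}(t)h^{(m)}(t)\,dt+\sum_{j=1}^m(B^jg)(B^jh)
\]
is an inner product on $\Hm$. Define the matrix $\Md$ by
\[
\bu^T\Md\bv=\langle\Sd\bu,\Sd\bv\rangle_B,\qquad \bu,\bv\in\R^p.
\]
Since $\Sd$ is injective, $\Md$ is positive definite. Its Cholesky decomposition $\Md=\Qd^T\Qd$ therefore has an \emph{invertible} factor $\Qd$. The preprocessing is the continuous map
\[
F_d:\Hm\to\R^p,\qquad F_d(x)=\Qd\Disc{x}.
\]
The Euclidean inner product of $F_d(x)$ and $F_d(z)$ is the $L^2$ inner product of the $m$-th derivatives of the two splines, plus the boundary term. This is the sense in which $\Qd$ differentiates.

\begin{remark}
\citet{rossi_vv} give a closed form for $\Md$ in terms of reproducing kernels. It serves to compute the matrix and plays no role below. Since every $\lambda_d>0$ is allowed, it is also immaterial whether the factor $1/p$ in \eqref{eq:spline} is kept or absorbed into $\lambda_d$.
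\end{remark}

\section{Approximation results}\label{approx}

\subsection{Separation of compact sets}

Let $\mesh=\max\{t_1,t_2-t_1,\dots,t_p-t_{p-1},1-t_p\}$ be the mesh of $\tau_d$.

\begin{assump}\label{H:mesh}
$\lim_{d\to+\infty}\mesh=0$.
\end{assump}

This forces $|\tau_d|\to+\infty$. After discarding finitely many grids, we may thus suppose that $|\tau_d|\geq m$, so that $F_d$ is defined.

\begin{lemma}\label{lem:separation}
Assume (\ref{H:mesh}) and let $K$ and $K'$ be disjoint compact subsets of $\Hm$. For all large enough $d$, no curve of $K$ agrees on $\tau_d$ with a curve of $K'$.
\end{lemma}

\subsection{Bayes risk approximation}

Compact sets enter through the following textbook fact \citep[see][Theorems~1.1 and~1.3]{billingsley}.

\begin{theorem}[Inner regularity]\label{th:regularity}
Let $\nu$ be a finite Borel measure on a complete separable metric space. For every Borel set $A$ and every $\epsilon>0$, there is a compact set $K\subset A$ with $\nu(A\setminus K)\leq\epsilon$.
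\end{theorem}

The next assumption makes the quadratic risk finite. It is automatic in classification.

\begin{assump}\label{H:moment}
$\Esp{Y^2}<\infty$.
\end{assump}

The best risk available from the preprocessed data is
\[
L_d^*=\inf_{\psi:\R^{|\tau_d|}\to\mathcal{Y}}\Esp{\ell(\psi(F_d(X)),Y)}.
\]

\begin{proposition}\label{prop:risk}
Under (\ref{H:mesh}) and (\ref{H:moment}), $\lim_{d\to+\infty}L_d^*=L^*$.
\end{proposition}

\section{General consistent functional classifiers and regression functions}\label{general}

\subsection{Definition of the estimator}

A multivariate learning scheme turns a dataset $\mathcal{D}$ of $n$ points of $\R^p\times\mathcal{Y}$ into a rule $\psi_{\mathcal{D}}$ on $\R^p$. It is \emph{consistent} for a pair $(U,T)$ if, when $\mathcal{D}$ consists of independent copies of $(U,T)$, the expected risk of $\psi_{\mathcal{D}}$ tends to $\inf_\psi\Esp{\ell(\psi(U),T)}$ as $n\to+\infty$. Many schemes are consistent for every pair with $\Esp{T^2}<\infty$, for instance suitably tuned $k$-nearest neighbors \citep{devroye_etal,gyorfi_etal}.

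The estimator of \citet{rossi_vv} trains such a scheme on the preprocessed data:
\[
\phi_{n,\tau_d}(\Disc{x})=\psi_{\mathcal{E}_{n,d}}(\Qd\Disc{x}),
\qquad
\mathcal{E}_{n,d}=(\Qd\Disc{X}_i,Y_i)_{1\leq i\leq n}.
\]

\subsection{Consistency result}

\begin{theorem}\label{th:main}
Assume (\ref{H:mesh}) and (\ref{H:moment}), and suppose that the scheme is consistent for each pair $(F_d(X),Y)$. Then, in classification and in regression,
\[
\lim_{d\to+\infty}\lim_{n\to+\infty}\Esp{L(\phi_{n,\tau_d})}=L^* .
\]
\end{theorem}

This contains Theorem~3 of \citet{rossi_vv}. Their Assumption (A2) bounds $\mesh$ by a constant $R$ times the smallest gap between grid points, and their (A3) includes $|\tau_d|\to+\infty$. Hence $\mesh\leq R/(|\tau_d|-1)\to0$, which is (\ref{H:mesh}). Each of the two alternatives in their (A4) implies (\ref{H:moment}).

Their other requirements are not needed. These are the linear independence between boundary conditions and grid evaluations, the quasi-uniformity of the grids, the condition $\lambda_d\to0$, the finiteness of $\mathbb{E}\|X^{(m)}\|_{L^2}^2$ and the nestedness of the grids. For example, Theorem~\ref{th:main} covers regression on the grids $\{1/d,2/d,\dots,1\}$, which are not nested.

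\subsection{Discussion}

The shortest alternative proof that we can assemble from the literature follows the pattern found in \citet{kchia_protter} and \citet{shikhman}. One builds from the samples an approximation of the curve, or of finitely many of its values. One approximates $\Esp{Y|X}$ by a bounded continuous function of these, which takes simple functions, regularity and Urysohn's lemma, or else a monotone class argument. One checks that the $\sigma$-field in use is the Borel $\sigma$-field of $\Hm$, unless the approximation converges in $\Hm$. Bounded convergence and the projection property then give the convergence of the conditional expectations, which is finally converted into that of the risks, separately for each loss. The present proof keeps only the simple functions and the regularity, with compact sets in place of closed ones. Lemma~\ref{lem:separation} replaces all the other steps.

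Assumption (\ref{H:mesh}) cannot be weakened if the theorem is to hold for every pair $(X,Y)$. If it fails, infinitely many grids miss an open interval of a fixed length. Along a subsequence the midpoints of these intervals converge, so infinitely many grids miss one and the same open interval $I$. Let $h\neq0$ be smooth and supported in $I$, let $Y$ be uniform on $\{-1,1\}$ and set $X=Yh$. Then $L^*=0$. On those grids $\Disc{X}=0$, and every rule has a risk of at least $1/2$ in classification and at least $1$ in regression.

The proof of Proposition~\ref{prop:risk} uses only three properties of the loss: it is nonnegative, constant rules have a finite risk, and rules with finitely many values come arbitrarily close to $L^*$. It thus applies unchanged to classification with finitely many classes and arbitrary nonnegative costs, and to the loss $|a-y|^s$ when $s\geq1$ and $\mathbb{E}|Y|^s<\infty$.

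\section{Conclusion}

The consistency of learning from spline derivatives comes down to two facts: the preprocessing matrix is invertible, and fine grids separate disjoint compact sets of curves. How well the splines approximate the curves is irrelevant to the iterated limit. It may of course matter for a finite sample, and the compactness argument gives no rate of convergence.

\section{Proofs}\label{proofs}

\subsection{Lemma~\ref{lem:spline}}

Define $T:\Hm\to\R^p\times L^2$ by $Th=(\Disc{h},\sqrt{p\lambda_d}\,h^{(m)})$, so that \eqref{eq:spline} equals $\|Th-(\bu,0)\|^2/p$. The map $T$ is injective, because a polynomial of degree less than $m$ with $p\geq m$ zeros vanishes. The functions of $\Hm$ are the sums of such a polynomial and of the $m$-fold integral from $0$ of an $L^2$ function. The range of $T$ is thus the sum of a finite dimensional space and of the graph of a bounded operator from $L^2$ to $\R^p$, so it is closed. Hence the minimizer $\Sd\bu$ exists, is unique and is linear in $\bu$: $T\Sd\bu$ is the orthogonal projection of $(\bu,0)$ onto that range.

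If $\Sd\bu=0$, then $(\bu,0)$ is orthogonal to every $Th$. Taking for $h$ a polynomial with $\Disc{h}=\bu$ gives $\|\bu\|^2=0$. \qed

\subsection{Lemma~\ref{lem:separation}}

Suppose that, for infinitely many $d$, some $x_d\in K$ and $x_d'\in K'$ agree on $\tau_d$. Along a subsequence, $x_d\to x\in K$ and $x_d'\to x'\in K'$ in $\Hm$, hence uniformly. Given $t\in[0,1]$, (\ref{H:mesh}) provides points $s_d\in\tau_d$ with $s_d\to t$. As $x$ and $x'$ are continuous,
\[
x(t)=\lim x_d(s_d)=\lim x_d'(s_d)=x'(t).
\]
So $x=x'$, which contradicts $K\cap K'=\emptyset$. \qed

\subsection{Theorem~\ref{th:regularity}}

We recall the standard argument for completeness. The sets which lie between a closed set and an open set whose difference has arbitrarily small measure form a $\sigma$-field, and it contains the closed sets. So there is a closed $C\subset A$ with $\nu(A\setminus C)\leq\epsilon/2$. By separability, for each $k\geq1$ there is a finite union $C_k$ of closed balls of radius $1/k$ whose complement has measure at most $2^{-k-1}\epsilon$. The set $K=C\cap\bigcap_kC_k$ is closed and totally bounded, hence compact, and $\nu(A\setminus K)\leq\epsilon$. \qed

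\subsection{Proposition~\ref{prop:risk}}

Each $\psi\circ F_d$ is a rule on $\Hm$, so $L_d^*\geq L^*$. For the other direction, fix $\epsilon>0$ and choose a rule $\phi$ on $\Hm$ with finitely many distinct values $a_1,\dots,a_r$ such that
\[
\Esp{\ell(\phi(X),Y)}\leq L^*+\epsilon .
\]
In classification, every rule has at most two values. In regression, $L^*$ is finite and a rule of finite risk belongs to $L^2(\mathbb{P}_X)$, by (\ref{H:moment}); simple functions are dense in this space and the risk is continuous on it.

The variable $W=\max_j\ell(a_j,Y)$ is integrable, so $\nu(A)=\Esp{W\mathbf{1}_{\{X\in A\}}}$ is a finite Borel measure on $\Hm$. Theorem~\ref{th:regularity}, applied with $\epsilon/r$, gives compact sets $K_j\subset\{\phi=a_j\}$ whose union $K$ satisfies $\nu(\Hm\setminus K)\leq\epsilon$.

By Lemma~\ref{lem:separation} and the invertibility of $\Qd$, the compact sets $F_d(K_1),\dots,F_d(K_r)$ are pairwise disjoint for all large $d$. For such $d$, define a rule $\psi$ by $\psi=a_j$ on $F_d(K_j)$, $1\leq j\leq r$, and $\psi=a_1$ elsewhere. Then $\psi(F_d(X))=\phi(X)$ when $X\in K$, and the loss of $\psi(F_d(X))$ never exceeds $W$. Therefore
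\[
L_d^*\leq\Esp{\ell(\phi(X),Y)}+\Esp{W\mathbf{1}_{\{X\notin K\}}}\leq L^*+2\epsilon
\]
for all large $d$. \qed

\subsection{Theorem~\ref{th:main}}

For fixed $d$, the dataset $\mathcal{E}_{n,d}$ consists of independent copies of $(F_d(X),Y)$. The consistency of the scheme gives $\lim_{n}\Esp{L(\phi_{n,\tau_d})}=L_d^*$, and $L_d^*\to L^*$ by Proposition~\ref{prop:risk}. \qed

\end{document}
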